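# On the Exchange Rate Between Energy-Based Sequence Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy-based sequence model with an uncomputable partition function cannot be sampled, and autoregressive proposals do not help. We ask what happens when the proposal is *another energy-based model*: how many draws from $p$ does it take to make one exact draw from $q$? The answer depends on the two models only through their partition functions. The optimal expected number of draws is the infimum of the rationals $c>0$ for which $Z_p^c/Z_q$ is itself a partition function. Allowing vanishing error does not lower this cost, and a finite expected budget can always be replaced by a fixed one. A model can supply every other model at finite cost exactly when its partition function is Martin-Löf random, and exchanges among such models are lossless. For weaker proposals, the effective Hausdorff dimension of $Z_p$ gives the thresholds for heavy-tailed sampling and for finite-variance estimation.

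## 1 Introduction

Energy-based models (EBMs) of sequences give each string $x$ a weight $\tilde p(x)$. They define a distribution $p$ by dividing by the **partition function** $Z_p=\sum_x\tilde p(x)$. Lin & McCarthy (2022) showed that no algorithm computes $Z_p$ from a description of the model, even when the weights take polynomial time. They also built a model for which no autoregressive proposal can be proved adequate for rejection or importance sampling.

An algorithm can simulate an autoregressive proposal by itself, so such a proposal adds no computational power. Draws from a second EBM are a different kind of resource. Annealing methods use them, and a corpus that follows an EBM supplies them. This suggests a question:

> Given independent draws from one EBM $p$, can we produce exact draws from another EBM $q$? How many draws from $p$ does each one cost?

One might expect the answer to depend on how well $p$ covers $q$, as the cost of rejection sampling does. We find that overlap is irrelevant. For every pair of models, the optimal expected cost over all algorithms is

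$$\kappa(p\to q)=\inf\{c\in\mathbb Q_{>0}:\ Z_p^{\,c}/Z_q\text{ is the partition function of some EBM}\}.\tag{1}$$

It follows that a single polynomial-time EBM can serve as a proposal for all others, using a fixed number of draws for each target. These universal proposals are exactly the models whose partition functions are hardest to approximate. As our subject is computability, we count draws and place no limit on running time.

After the definitions in §2, we prove (1) in §3. In §4 we determine when conversion is possible at any cost. In §5 we identify the universal proposals, and in §6 we treat heavy-tailed sampling and unbiased estimation. Appendix A summarizes the results. The main text gives sketches, and Appendix B has the full proofs.

## 2 Background

### 2.1 Models and their tails

A **model** is a computable function $\tilde p:\{0,1\}^*\to\mathbb Q_{\ge0}$ with infinite support and $Z_p<\infty$. (Finite-support models can be sampled outright.) It is in **EC** if its weights take polynomial time (Lin et al., 2021). Encoding tuples as strings, a product of models is a model, and $Z_{p\otimes q}=Z_pZ_q$. We write

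$$Z_{p,\ell}=\sum_{|x|\le\ell}\tilde p(x),\qquad t_p(\ell)=1-Z_{p,\ell}/Z_p .$$

Thus $t_p(\ell)>0$ is the probability that a draw is longer than $\ell$. When $Z_{p,\ell}>0$, let $p_\ell$ be $p$ conditioned on length at most $\ell$. This is a finite rational distribution, computable from $\ell$.

### 2.2 Left-c.e. reals

A real is **left-c.e.** if it is the limit of a computable nondecreasing sequence of smaller rationals. We call such a sequence an *approximation*. Positive left-c.e. reals are closed under products and positive rational powers. If $z$ and $1/z$ are both left-c.e., then $z$ is computable.

**Proposition 1.** *Every partition function is left-c.e., and every positive left-c.e. real is the partition function of an* EC *model.*

So all of our examples can be realized in any EC-complete family in the sense of Lin & McCarthy, including their Transformer family.

Let $K$ be prefix Kolmogorov complexity, and let $\alpha{\restriction}k$ be the first $k$ fractional bits of $\alpha$. The real $\alpha$ is **(Martin-Löf) random** if $K(\alpha{\restriction}k)\ge k-O(1)$. Chaitin's $\Omega$ is random and left-c.e. The **effective dimension** is $\dim\alpha=\liminf_k K(\alpha{\restriction}k)/k$.

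Let $\alpha,\beta$ be left-c.e., with approximations $\alpha_s,\beta_s$. Then $\beta$ is **Solovay reducible** to $\alpha$, written $\beta\le_S\alpha$, if $\beta-\beta_{g(s)}=O(\alpha-\alpha_s)$ for some computable $g$. This does not depend on the approximations (Downey & Hirschfeldt, 2010, Ch. 9). We use three published results about left-c.e. reals.

- **Fact A** (Solovay, 1975; Calude et al., 2001; Kučera & Slaman, 2001). $\alpha$ is random iff $\beta\le_S\alpha$ for all left-c.e. $\beta$.
- **Fact B** (Barmpalias & Lewis-Pye, 2017; see also Miller, 2017). If $\alpha$ is random, then $(\beta-\beta_s)/(\alpha-\alpha_s)$ has a finite limit, which does not depend on the approximations.
- **Fact C** (Downey et al., 2002). $\beta\le_S\alpha$ iff $c\alpha-\beta$ is left-c.e. for some rational $c>0$. If $\alpha$ is neither computable nor random, there are left-c.e. $\beta,\beta'<_S\alpha$ with $\beta+\beta'\equiv_S\alpha$.

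### 2.3 Converters

A **converter** from $p$ to $q$ is a probabilistic Turing machine that may request independent draws from $p$, halts with probability one, and outputs a string with law exactly $q$. It is designed for the pair $(\tilde p,\tilde q)$. It may therefore evaluate their weights and contain finitely many rational constants, as a rejection sampler contains its envelope constant.

Let $N$ be the number of draws requested. The **cost** $\kappa(p\to q)$ is the infimum of $\mathbb E N$ over all converters, with $\inf\emptyset=\infty$.

## 3 The cost of conversion depends only on the partition functions

### 3.1 Fixed budgets

We begin with the inverse transform, applied to unnormalized weights.

**Lemma 1.** *One draw from $p$ can be turned into a uniform variable on $(0,Z_p)$, available to any requested precision, and conversely.*

**Theorem 1.** *Let $a,b\ge1$ be integers. At most $a$ draws from $p$ can be converted into $b$ independent draws from $q$ if and only if $Z_p^a/Z_q^b$ is left-c.e.*

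*Proof sketch.* By Lemma 1, models with equal partition functions are interchangeable. If $Z_p^a=Z_q^bZ_r$, we convert $p^{\otimes a}$ into $q^{\otimes b}\otimes r$ and discard the last component. Conversely, a converter expresses the quotient as a sum of nonnegative left-c.e. terms. □

Rejection sampling with $\tilde q\le\tilde p$ uses $Z_p/Z_q$ proposals on average, and has no bound in the worst case. Theorem 1 turns this average, rounded up, into a guarantee.

**Corollary 1.** *A single algorithm, given programs for models $\tilde q\le\tilde p$ and an integer $a\ge Z_p/Z_q$, turns exactly $a$ draws from $p$ into an exact draw from $q$.*

### 3.2 Expected cost

Our lower bounds use the fact that a machine taking few draws rarely sees a long string.

**Lemma 2.** *Suppose a machine halts almost surely after $N$ draws from $p$, and let $t=t_p(\ell)<1$. Its runs on $p$ and on $p_\ell$ can be coupled so that they differ with probability at most $t\,\mathbb EN$. This probability is also at most $3t^\gamma\,\mathbb EN^\gamma$ for every $0<\gamma\le1$.*

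**Theorem 2.** *For all models $p$ and $q$,*
$$\kappa(p\to q)=\inf\{c\in\mathbb Q_{>0}: Z_p^c/Z_q\text{ is left-c.e.}\}.$$
*If this is finite, some converter always uses at most $\lfloor\kappa(p\to q)\rfloor+1$ draws.*

*Proof sketch.* Running a converter on $p_\ell$ gives lower bounds that converge to $Z_p^c/Z_q$. In the other direction, for $c=a/b$, we use Theorem 1 with probability about $1/b$ and otherwise take no draws. The rare expensive branch exactly cancels the bias of the free branch. □

The cost can also be read from the tails.

**Corollary 2.** *With $g$ ranging over increasing computable functions,*
$$\kappa(p\to q)=\inf_g\ \limsup_{\ell\to\infty}\frac{t_q(g(\ell))}{t_p(\ell)}.$$
*In particular, $\kappa(p\to q)<\infty$ iff $Z_q\le_SZ_p$.*

### 3.3 Small errors do not lower the cost

**Theorem 3.** *Let $c>0$. Suppose a randomized algorithm halts almost surely on every finite tuple of strings. Suppose it maps $n$ draws from $p$ to $\lceil n/c\rceil$ strings, whose joint law is within total variation distance $\varepsilon_n\to0$ of independent draws from $q$. Then $c\ge\kappa(p\to q)$.*

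*Proof sketch.* Short inputs give computably short outputs with high probability. At $n\approx1/t_p(\ell)$, this bounds the tail ratio in Corollary 2. □

Two special cases show that draws cannot be copied, and that lowering the temperature cannot be undone at finite cost.

**Corollary 3.** *Let $Z_p$ be uncomputable. Then $\kappa(p\to p^{\otimes b})=b$. If $\tilde q(x)=\tilde p(x)^2$, then $\kappa(p\to q)=0$ and $\kappa(q\to p)=\infty$.*

## 4 Conversion at unlimited cost is Turing reducibility

A converter can exist even when its expected cost must be infinite.

**Theorem 4.** *A converter from $p$ to $q$ exists if and only if $Z_q$ is computable from an oracle for $Z_p$.*

Draws from $p$ let us estimate $Z_p$, but substituting an estimate into the oracle computation would bias the output.

*Proof sketch.* Draws from $p$ give a coin whose bias determines $Z_p$. We turn the oracle computation into increasing polynomials in that bias, and realize their increments exactly, as in a Bernoulli factory. □

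## 5 Random partition functions give universal proposals

Call $p$ **universal** if $\kappa(p\to q)<\infty$ for every model $q$.

**Theorem 5.** *A model $p$ is universal if and only if $Z_p$ is random. In that case, for every $q$,*
$$\kappa(p\to q)=\lim_{\ell\to\infty}\frac{q(|x|>\ell)}{p(|x|>\ell)}.$$

Universal EC models exist by Proposition 1. If we fix one and price every model by its cost from that one, then the cost from any universal proposal is a ratio of prices. No other model with an uncomputable partition function trades without loss.

**Theorem 6.** *Let $Z_p$ be uncomputable, and let $q$ range over the models for which $\kappa(p\to q)$ and $\kappa(q\to p)$ are both finite. If $Z_p$ is random, the round-trip cost $\kappa(p\to q)\,\kappa(q\to p)$ always equals $1$. Otherwise it is unbounded.*

*Proof sketch.* The first case follows from Theorem 5. In the second, Fact C splits $\ln Z_p$ into two weaker parts. Extra copies of one part are costly to obtain, but do not help to recover $p$. □

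## 6 The dimension of $Z$ governs weaker proposals

Every rational in $[0,1]$ is the dimension of a left-c.e. real (see Tadaki, 2009), and hence of an EC partition function. This dimension is the critical moment of the number of draws.

**Theorem 7.** *Let $0<\gamma\le1$. If $\gamma<\dim Z_p$, every model $q$ has a converter from $p$ with $\mathbb EN^\gamma<\infty$. If $\gamma>\dim Z_p$, no model with random $Z_q$ has one.*

*Proof sketch.* Below the dimension, a computable Hölder function carries $Z_p$ to $Z_q$. Applying it to running maxima gives a telescoping sum of nonnegative densities. Above the dimension, a converter would compress $Z_q$. □

We turn to estimation. A **good $p$-estimator** of $Z_q$ is a machine that uses draws from $p$, halts almost surely, has $\mathbb EN<\infty$, and outputs a rational with mean $Z_q$ and finite variance. Unbiased importance sampling with finite variance is a special case.

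**Theorem 8.** *If $\dim Z_p>1/2$, every $Z_q$ has a good $p$-estimator. If $\dim Z_p<1/2$, no random $Z_q$ has one.*

*Proof sketch.* We sum $\tilde q$ up to the length of the longest draw, and remove the bias by randomizing the sample size. Conversely, a good estimator would extract $k/2$ bits of $Z_q$ from $k$ bits of $Z_p$. □

An autoregressive proposal has $Z_p=1$, which has dimension $0$. So when $Z_q$ is random, unbiased importance sampling from any such proposal has infinite variance. For their own example, Lin & McCarthy (2022, Theorem 6) showed that no variance bound is provable.

## 7 Related work

The closest work on sequence models is Lin & McCarthy (2022), which builds on Lin et al. (2021) and considers locally normalized proposals. Risteski & Vuong (2026) study the polynomial-time problem of sampling an Ising model given both its parameters and its samples. Axelrod et al. (2020) ask when a sample from an unknown distribution can be enlarged. In Corollary 3 the model is fully known, and the obstacle is computability alone. We know of no earlier study of the optimal cost of conversion between EBMs with uncomputable partition functions.

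Known conversion costs are governed by other quantities. When randomness is the scarce resource, they are governed by entropy (Knuth & Yao, 1976; Han & Hoshi, 1997). When an algorithm selects or reweights its proposals, they are governed by divergences between $p$ and $q$ (Chatterjee & Diaconis, 2018; Block & Polyanskiy, 2023; Block & Shetty, 2026).

Barmpalias & Lewis-Pye (2017) studied $\mathcal D(\alpha,\beta)=\inf\{c: c\alpha-\beta\text{ is left-c.e.}\}$ and its relation to rates of convergence. In their notation, Theorem 2 says that $\kappa(p\to q)=\mathcal D(\ln Z_p,\ln Z_q)$. This identity is our main contribution. Corollary 2 is a multiplicative form of their relation, and Theorems 5 and 6 combine the identity with Facts A–C. Links between partial randomness and Hölder rates appear in Tadaki (2009) and Kumabe et al. (2019), and Lemma 3 in Appendix B is of that kind.

Several proof devices are borrowed. Theorem 4 adapts the Bernoulli factories of Keane & O'Brien (1994) and Nacu & Peres (2005). Theorem 7 adapts the reverse-time martingales of Łatuszyński et al. (2011). Theorem 8 uses the debiasing method of Rhee & Glynn (2015) and the majority argument of de Leeuw et al. (1956).

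## 8 Conclusion and future work

For an algorithm that knows a model's weights, the value of a draw is fixed by one real number, the partition function. That number determines which models the draws can be turned into, at what cost, and whether the exchange can be reversed without loss.

Theorems 7 and 8 do not settle the boundary cases $\gamma=\dim Z_p<1$ and $\dim Z_p=1/2$. Our converters also sum over exponentially many strings. It remains open what the exchange rate becomes when a converter must run in time polynomial in the lengths of the strings it reads and writes.

## A Summary of results

| Task, for every target $q$ | Condition on $Z_p$ | Theorem |
|---|---|---|
| Exact sampling at any cost | iff it computes the halting problem | 4 |
| Exact sampling with $\mathbb EN^\gamma<\infty$, for $\gamma<1$ | yes if $\dim Z_p>\gamma$, no if $\dim Z_p<\gamma$ | 7 |
| A good estimator of $Z_q$ | yes if $\dim Z_p>1/2$, no if $\dim Z_p<1/2$ | 8 |
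| Exact sampling with $\mathbb EN<\infty$, or with bounded $N$ | iff it is random | 2, 5 |

Table A.1: What a proposal $p$ can do for all targets.

## B Proofs

**Proof of Proposition 1.** The numbers $Z_{p,\ell}$ form an approximation of $Z_p$. Conversely, take a machine that prints rationals $0=a_0<a_1<\cdots$ converging to the given real. Give the string $0^s$ weight $a_i-a_{i-1}$ if the machine finishes printing $a_i$, with $i\ge1$, at step $s$. Give all other strings weight $0$. Simulating $s$ steps takes time polynomial in $s$. □

**Proof of Lemma 1.** List the strings by length and then lexicographically. Starting from $0$, assign them consecutive intervals of lengths $\tilde p(x)$. These intervals have computable rational endpoints and tile $[0,Z_p)$. Given a draw $x$, use the random tape to choose a uniform point of its interval. Given a uniform point, search for an interval whose interior contains it. The search ends almost surely. □

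**Proof of Theorem 1.** If the quotient is left-c.e., Proposition 1 gives a model $r$ with $Z_p^a=Z_q^bZ_r$. By Lemma 1, a draw from $p^{\otimes a}$ gives a uniform point of $(0,Z_p^a)$, which gives a draw from $q^{\otimes b}\otimes r$. Discard the last component.

Conversely, we may assume that the converter reads all $a$ draws first. Fix a tuple $\mathbf y$ in the support of $q^{\otimes b}$. Let $P(\mathbf x)$ be the probability that the converter outputs $\mathbf y$ on input $\mathbf x$. This is left-c.e. uniformly in $\mathbf x$. Exactness gives
$$\sum_{\mathbf x}\tilde p^{\otimes a}(\mathbf x)P(\mathbf x)=\tilde q^{\otimes b}(\mathbf y)\,Z_p^a/Z_q^b .$$
The left side is left-c.e., and $\tilde q^{\otimes b}(\mathbf y)$ is a positive rational. □

**Proof of Corollary 1.** The preceding construction needs only the two programs and an approximation of $R=Z_p^a/Z_q$. For $\ell$ with $Z_{q,\ell}>0$, we can compute
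$$R_\ell=\inf_{u\ge0}\frac{(Z_{p,\ell}+u)^a}{Z_{q,\ell}+u}.$$
Taking $u=Z_p-Z_{p,\ell}$, which is at least $Z_q-Z_{q,\ell}$, shows that $R_\ell\le R$. Since $aZ_q\ge Z_p$, the function $(Z_p+u)^a/(Z_q+u)$ is nondecreasing for $u\ge0$. Hence $R_\ell\ge(Z_{p,\ell}/Z_p)^aR$. So $\sup_\ell R_\ell=R$, which supplies the approximation. □

**Proof of Lemma 2.** Use the same random tape in both runs. In the second run, replace each draw longer than $\ell$ by a fresh draw from $p_\ell$. The runs agree unless one of the first $N$ draws is replaced. The event $\{N\ge i\}$ is independent of the $i$th draw, so this has probability at most $\sum_i t\Pr(N\ge i)=t\,\mathbb EN$.

Similarly, with $n=\lceil1/t\rceil\le2/t$, the probability is at most
$$t\,\mathbb E\min(N,n)+\Pr(N>n)\le(tn^{1-\gamma}+n^{-\gamma})\,\mathbb EN^\gamma\le3t^\gamma\,\mathbb EN^\gamma.\qquad\square$$

**Proof of Theorem 2.** Let $S$ be the set of positive rationals $c$ for which $Z_p^c/Z_q$ is left-c.e. It is closed upward.

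*Lower bound.* Take a converter with $\mathbb EN<\infty$, a finite set $Y$ with $q(Y)>0$, and a rational $c>\mathbb EN/q(Y)$. Let $P_\ell$ be the probability that the converter, run on $p_\ell$, halts with output in $Y$. This is left-c.e. uniformly in $\ell$, whether or not that run halts almost surely. With $t=t_p(\ell)$, Lemma 2 gives $|P_\ell-q(Y)|\le ct\,q(Y)$. Since $(1-t)^c\le e^{-ct}\le1/(1+ct)$,
$$Z_{p,\ell}^c\,P_\ell\le Z_p^c(1-t)^c(1+ct)\,q(Y)\le Z_p^c\,q(Y).$$
The left side converges to the right side. So $Z_p^c\,\tilde q(Y)/Z_q$ is a supremum of uniformly left-c.e. reals, and $c\in S$. Letting $q(Y)\to1$ gives $\inf S\le\mathbb EN$.

*Upper bound.* Let $a/b\in S$. By Theorem 1 and Lemma 1, $a$ draws from $p$ give independent uniform variables $U_1,\dots,U_b$ on $(0,Z_q)$. Let $M$ be their maximum. Fix rationals $0<z_0<Z_q<z_1$. The conditional law of $U_1$ given $\max(M,z_0)$ is
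$$\nu_M=\begin{cases}\mathrm{Unif}(0,z_0)&\text{if }M\le z_0,\\[2pt] \frac1b\,\delta_M+\left(1-\frac1b\right)\mathrm{Unif}(0,M)&\text{if }M>z_0.\end{cases}$$
Therefore $\mathbb E\,\nu_M=\mathrm{Unif}(0,Z_q)$. Put $\lambda=(1-1/b)z_0/z_1$. Because $M<z_1$, we always have $\nu_M\ge\lambda\,\mathrm{Unif}(0,z_0)$ as measures.

With probability $\lambda$, the converter takes no draws and samples $\mathrm{Unif}(0,z_0)$. Otherwise it takes $a$ draws, forms $M$, and samples
$$\frac{\nu_M-\lambda\,\mathrm{Unif}(0,z_0)}{1-\lambda}.$$
The comparison of $M$ with $z_0$ ends almost surely. The displayed law is then either $\mathrm{Unif}(0,z_0)$, or a mixture of it with $\delta_M$ and $\mathrm{Unif}(z_0,M)$ whose weights are computable from $M$.

The resulting point is uniform on $(0,Z_q)$, and Lemma 1 turns it into a draw from $q$. The expected cost is $a(1-\lambda)$, which tends to $a/b$ as $z_0,z_1\to Z_q$.

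Finally, $\lfloor\kappa\rfloor+1\in S$, so Theorem 1 gives the fixed budget. □

**Proof of Corollary 2.** Suppose the limsup for some $g$ is less than a rational $c$. Then $1-t_q(g(\ell))\ge(1-t_p(\ell))^c$ for all large $\ell$. Equivalently,
$$Z_{p,\ell}^c/Z_{q,g(\ell)}\le Z_p^c/Z_q .$$
The left side is computable and converges to the right side. So the right side is left-c.e., and $\kappa\le c$.

Conversely, let $R_s$ be a positive approximation of $R=Z_p^c/Z_q$. We have $Z_{q,s}R_s\uparrow Z_p^c>Z_{p,\ell}^c$, so we can compute an increasing $g$ with $Z_{q,g(\ell)}R_{g(\ell)}>Z_{p,\ell}^c$. Dividing by $Z_qR=Z_p^c$ gives $1-t_q(g(\ell))>(1-t_p(\ell))^c$. Hence the limsup is at most $c$.

The last assertion is now the definition of $\le_S$. □

**Proof of Theorem 3.** Let $t=t_p(\ell)$ and $n=\lceil1/t\rceil$. Since $t$ is positive and uniformly left-c.e., we can compute an upper bound $\bar n\ge n$ from $\ell$. There are finitely many tuples of at most $\bar n$ strings of length at most $\ell$. By simulation we can compute an increasing $g$ such that, on each of these tuples, all outputs have length at most $g(\ell)$ with probability at least $1-1/\ell$.

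Apply the total variation bound to the event that all outputs have length at most $g(\ell)$. As $\ell\to\infty$,
$$\big(1-t_q(g(\ell))\big)^{\lceil n/c\rceil}\ge(1-1/\ell)(1-t)^n-\varepsilon_n=e^{-1}-o(1).$$
Hence $t_q(g(\ell))\le(c+o(1))/n\le(c+o(1))\,t$, and Corollary 2 applies. □

**Proof of Corollary 3.** Since $Z_p$ is uncomputable, $Z_p^{c-b}$ is left-c.e. iff $c\ge b$.

For the squared model, $t_q(\ell)/t_p(\ell)\le(Z_p/Z_q)\max_{|x|>\ell}\tilde p(x)\to0$, so $\kappa(p\to q)=0$. Suppose $Z_q^c/Z_p$ were left-c.e. Multiplying it by the left-c.e. real $(Z_p^{1/(2c)}/Z_q)^c$ would show that $Z_p^{-1/2}$ is left-c.e., a contradiction. □

**Proof of Theorem 4.** Suppose a converter exists, and fix $y$ in the support of $q$. An oracle for $Z_p$ lets us simulate the converter, and so approximate $q(y)=\tilde q(y)/Z_q$ from below. We can always approximate it from above. Hence the oracle computes $Z_q$.

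Now suppose $Z_p$ computes $Z_q$. If $Z_p$ is computable, we can sample $q$ directly. Otherwise fix $x_0$ in the support of $p$, and let $\rho=p(x_0)$. This number is irrational and computes $Z_q$, and each draw gives a coin of bias $\rho$.

*Step 1: lower bounds for every bias.* List the support of $q$ as $y_1,y_2,\dots$. Fix a rational $z>Z_q$ and put $b_j=2^{-j}\tilde q(y_j)/z$. Then $0<b_j<q(y_j)$, and $B=\sum_jb_j$ is computable.

Some machine, reading the bits of $\rho$ in order, emits pairs $(j,w)$ with $w\in\mathbb Q_{>0}$, such that the values $w$ with index $j$ sum to $q(y_j)-b_j$. Modify it so that, on any oracle, it emits a pair only after verifying that the new running total is below $1-B$. On $\rho$ every verification succeeds, since the infinitely many positive terms sum to $1-B$.

Simulate this machine on all finite oracle prefixes. Record each emission once, together with the open dyadic interval determined by the bits read so far. This gives a computable sequence of triples $(I_e,j_e,w_e)$ with
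$$\sum_e w_e\mathbf 1_{I_e}(r)\le1-B\quad\text{for all }r\in[0,1],\qquad \sum_{e:\,j_e=j}w_e\mathbf 1_{I_e}(\rho)=q(y_j)-b_j .$$

*Step 2: polynomials.* For $1\le j\le i$, define
$$F_{i,j}(r)=(1-2^{-i})b_j+\sum_{e\le i,\ j_e=j}w_e\min\{1,\ i\cdot\mathrm{dist}(r,\mathbb R\setminus I_e)\}.$$
Compute a rational polynomial $G_{i,j}$ within $2^{-i-2}b_j$ of $F_{i,j}$ on $[0,1]$. Put $G_{i,j}=0$ for $j>i$, and $H_i=1-\sum_jG_{i,j}$, so that $H_0=1$.

We have $F_{i,j}-F_{i-1,j}\ge2^{-i}b_j$ for $j<i$, and $F_{i,i}\ge b_i/2$. So $D_{i,j}=G_{i,j}-G_{i-1,j}$ is strictly positive on $[0,1]$ for $j\le i$. By Step 1, $H_i$ is also strictly positive there, and $G_{i,j}(\rho)\to q(y_j)$ as $i\to\infty$.

*Step 3: the converter.* Write $[P]_{n,h}$ for the coefficient of $\binom nh r^h(1-r)^{n-h}$ in the degree-$n$ Bernstein expansion of a polynomial $P$. By a classical theorem of Bernstein, if $P>0$ on $[0,1]$, then all these coefficients are positive for all large $n$. Compute $n_1<n_2<\cdots$ so that $D_{i,1},\dots,D_{i,i}$ and $H_i$ have positive coefficients at degree $n_i$. These polynomials sum to $H_{i-1}$.

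In round $i$, extend the coin tosses to a total of $n_i$, and let $h$ be the number of heads. For each $j\le i$, output $y_j$ with probability $[D_{i,j}]_{n_i,h}/[H_{i-1}]_{n_i,h}$. With the remaining probability, continue.

We claim that, for every bias $r$, round $i$ is reached with probability $H_{i-1}(r)$. This holds for $i=1$. Assume it for $i$. Given $h$ heads among $n_i$ tosses, their arrangement is uniform. So the conditional probability of reaching round $i$ does not depend on $r$. By uniqueness of the Bernstein expansion, it equals $[H_{i-1}]_{n_i,h}$. Thus round $i$ outputs $y_j$ with overall probability $D_{i,j}(r)$, and round $i+1$ is reached with probability $H_i(r)$.

At $r=\rho$, summing over rounds gives output probability $q(y_j)$. These probabilities sum to one, so the converter halts almost surely. □

**Proof of Theorem 5.** The equivalence follows from Corollary 2, Proposition 1 and Fact A. Suppose $Z_p$ is random. For every increasing computable $g$, the sequence $Z_{q,g(\ell)}$ is an approximation of $Z_q$. By Fact B, the ratio $t_q(g(\ell))/t_p(\ell)$ has a limit that does not depend on $g$. By Corollary 2, this limit is $\kappa(p\to q)$. □

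**Proof of Theorem 6.** If $Z_p$ is random and $\kappa(q\to p)<\infty$, then $Z_q$ is random by Corollary 2 and Fact A. The two limits in Theorem 5 are then reciprocal.

Suppose instead that $Z_p$ is not random, and put $\alpha=\ln Z_p$. The logarithm is computable, increasing and locally bi-Lipschitz, so $\alpha\equiv_SZ_p$. Thus $\alpha$ is neither computable nor random. Take $\beta,\beta'$ from Fact C. Write $u\succeq v$ when $u-v$ is left-c.e., and let
$$\delta=\inf\{c\in\mathbb Q_{>0}:c\alpha\succeq\beta\}.$$

This is finite because $\beta\le_S\alpha$. To see that it is positive, choose a rational $C>0$ with $C(\beta+\beta')\succeq\alpha$. If $\delta=0$, then $\alpha/2\succeq C\beta$. Adding the two relations gives $C\beta'\succeq\alpha/2$, which contradicts $\beta'<_S\alpha$.

For an integer $k\ge1$, take $q$ with $Z_q=e^{\alpha+k\beta}$. By Theorem 2,
$$\kappa(p\to q)=\inf\{c:(c-1)\alpha\succeq k\beta\}=1+k\delta .$$
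Here no $c\le1$ qualifies, since the set is closed upward and omits $(1,1+k\delta)$. Also
$$\kappa(q\to p)=\inf\{c:ck\beta\succeq(1-c)\alpha\}=1,$$
because $c=1$ qualifies and any $c<1$ would give $\alpha\le_S\beta$. The product $1+k\delta$ is unbounded in $k$. □

The last two theorems use the following estimate.

**Lemma 3.** *If $0<\gamma<\dim Z_p$, then for every model $q$ there is a rational $C$ such that $Z_q-Z_{q,\ell}\le C(Z_p-Z_{p,\ell})^\gamma$ for all $\ell$.*

*Proof.* Define integers $k$ and $m$, depending on $\ell$, by
$$2^{-k-1}<Z_p-Z_{p,\ell}\le2^{-k},\qquad 2^{-m}<Z_q-Z_{q,\ell}\le2^{1-m}.$$
Both tend to infinity with $\ell$. Some integer $v$ satisfies $Z_{q,\ell}\le v2^{-m}<Z_q$. From $v$ and $m$ we can find $\ell'$ with $Z_{q,\ell'}>v2^{-m}$. Then $\ell'>\ell$, so $Z_{p,\ell'}$ is within $2^{-k}$ of $Z_p$. Consequently
$$K(Z_p{\restriction}k)\le m+O(\log m+\log k).$$
Since $\gamma<\dim Z_p$, this forces $m>\gamma k$ for all large $\ell$. The inequality follows for those $\ell$ with $C=4$, and enlarging $C$ covers the rest. □

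**Proof of Theorem 7.** *Existence.* It suffices to achieve $\Pr(N>2^k)=O(2^{-\eta k})$ for a rational $\eta$ with $\gamma<\eta<\dim Z_p$. Take $C$ from Lemma 3 with exponent $\eta$, and take $\ell_0$ with $Z_{q,\ell_0}>0$. For $0\le u\le Z_p$, define
$$f(u)=\inf_{\ell\ge\ell_0}\Big(Z_{q,\ell}+C\max(0,\,u-Z_{p,\ell})^\eta\Big).$$
This function is positive and nondecreasing, and $|f(u)-f(u')|\le C|u-u'|^\eta$. Lemma 3 gives $f(Z_p)=Z_q$. It is computable on $[0,Z_p)$, because the infimum may be stopped at any $\ell\ge\ell_0$ with $Z_{p,\ell}>u$.

By Lemma 1, regard the draws as uniform on $(0,Z_p)$. For $k\ge0$, let $M_k$ be the maximum of the first $2^k$ of them, and let $F_k=f(M_k)$. For $k\ge1$, the ratio $W_k=M_{k-1}/M_k$ is independent of $M_k$. It equals $1$ with probability $1/2$, and otherwise has the law of the maximum of $2^{k-1}$ uniform variables on $(0,1)$. So $\mathbb E(1-W_k)\le2^{-k}$. By Jensen's inequality, for any rational $A\ge CZ_p^\eta/f(0)$,
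$$\mathbb E[F_k/F_{k-1}\mid M_k]\le1+A2^{-\eta k}.\tag{2}$$

For $k\ge0$, set
$$\lambda_k=\prod_{i>k}(1+A2^{-\eta i})^{-1},\qquad h_k(y)=\frac{\lambda_k}{F_k}\mathbf 1[0<y<F_k],\qquad \Delta_k=h_k-\mathbb E[h_{k-1}\mid M_k],$$
with $\lambda_{-1}=0$ and $h_{-1}=0$. By (2) and $F_{k-1}\le F_k$, the function $\Delta_k$ is nonnegative. Its integral is $\lambda_k-\lambda_{k-1}$, whatever the value of $M_k$.

The converter picks $k$ with probability $\lambda_k-\lambda_{k-1}$ and takes $2^k$ draws. It then outputs each string with probability proportional to the integral of $\Delta_k$ over the interval that Lemma 1 assigns to that string under $\tilde q$. These probabilities are computable from $M_k$, since they involve only integrals of computable continuous functions against the known law of $W_k$.

By telescoping and bounded convergence,
$$\sum_k\mathbb E\,\Delta_k(y)=\lim_k\mathbb E\,h_k(y)=\mathbf 1[0<y<Z_q]/Z_q .$$
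So the output has law $q$. Finally, $\Pr(N>2^k)=1-\lambda_k=O(2^{-\eta k})$.

*Impossibility.* Suppose $Z_q$ is random, $\gamma>\dim Z_p$, and some converter has $\mathbb EN^\gamma<\infty$. Decreasing $\gamma$ slightly, we may take it to be rational. Fix $y$ in the support of $q$.

From $Z_p{\restriction}k$ we can find $\ell$ with $t_p(\ell)=O(2^{-k})$. Let $P_\ell$ be the probability that the converter outputs $y$ when run on $p_\ell$. By Lemma 2, $|P_\ell-q(y)|\le\varepsilon$, where $\varepsilon=C'2^{-\gamma k}$ for a fixed rational $C'$.

Approximate $P_\ell$ from below and $q(y)$ from above, until the second approximation minus the first is less than $2\varepsilon$. This search ends, and the second approximation is then within $3\varepsilon$ of $q(y)$. We have computed $Z_q$ to within $O(2^{-\gamma k})$, so
$$\gamma k-O(1)\le K(Z_q{\restriction}\lfloor\gamma k\rfloor)\le K(Z_p{\restriction}k)+O(1)$$
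for all large $k$. This contradicts $\gamma>\dim Z_p$. □

**Proof of Theorem 8.** *Existence.* Choose $\gamma$ with $1/2<\gamma<\dim Z_p$. Let $L_k$ be the greatest length among the first $2^k$ draws. Put $Y_k=Z_{q,L_k}$ and $Y_{-1}=0$, so that $Y_k\uparrow Z_q$ almost surely.

For $0<s<1$ we have $\Pr(t_p(L_k)\ge s)\le(1-s)^{2^k}$, and hence $\mathbb E\,t_p(L_k)^2\le2\cdot4^{-k}$. Lemma 3 and Jensen's inequality give
$$\mathbb E(Y_k-Y_{k-1})^2\le\mathbb E(Z_q-Y_{k-1})^2=O(4^{-\gamma k}).$$

Choose a rational $\theta$ with $2<\theta<4^\gamma$. Pick $k\ge0$ with probability $\pi_k=(1-1/\theta)\theta^{-k}$, take $2^k$ draws, and output $(Y_k-Y_{k-1})/\pi_k$. The mean is $Z_q$ by monotone convergence. The second moment is $O(\sum_k\theta^k4^{-\gamma k})$, and $\mathbb EN=\sum_k2^k\pi_k$. Both are finite.

*Impossibility.* Suppose a random $Z_q$ has a good $p$-estimator. By Chebyshev's inequality, the average of $n$ independent runs is within $C/\sqrt n$ of $Z_q$ with probability at least $0.9$, for a fixed rational $C>0$.

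From $Z_p{\restriction}k$, find $\ell$ with $t_p(\ell)=O(2^{-k})$. Take $n=2^{k-k_0}$, with the constant $k_0$ large enough that $t_p(\ell)\,n\,\mathbb EN\le0.1$. By Lemma 2, the averaged estimator run on $p_\ell$ halts with a value within $C/\sqrt n$ of $Z_q$, with probability at least $0.8$.

Simulate this run, and search for a rational interval of length less than $3C/\sqrt n$ that receives output probability greater than $1/2$. Such an interval exists, and any such interval contains a point within $C/\sqrt n$ of $Z_q$. We have computed $Z_q$ to within $O(2^{-k/2})$. As before, $k/2-O(1)\le K(Z_p{\restriction}k)$, so $\dim Z_p\ge1/2$. □
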